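# Dilute Euclidean Random Matrices: Spectrum and Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the low-density limit of the spectrum of Euclidean random matrices with exponential or Yukawa-type hopping in dimension $d\ge2$. On a logarithmic energy scale, the eigenvalue distribution is given by a Euclidean fractional matching problem. All but a vanishing fraction of the eigenvectors concentrate on one site or equally on two. The limit law suggests that the density of states vanishes at the band centre. We prove that at small positive density $\nu$ it is instead bounded below there by $\exp[(c_d-o(1))\nu^{-1/(d-1)}]$, with $c_d$ explicit. The main step is to show that the optimal matching responds locally to the removal of a point.

## I. Introduction

Scatter points in $\mathbb R^d$, $d\ge2$, by a Poisson process of density $\rho$, and let a particle hop between any two of them with an amplitude of range $1/m$. In units of the mean spacing, the points form a Poisson process $X$ of density one, and the Hamiltonian is

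$$H_{xy}=f(\lambda|x-y|)\quad(x\ne y),\qquad H_{xx}=0,\qquad \lambda=\nu^{-1/d},\quad \nu=\rho/m^d. \tag{1.1}$$

The constant diagonal has been dropped, so the level of an isolated site, the band centre, is $E=0$. We assume throughout:

**(A)** $f>0$ on $(0,\infty)$, and $f'(t)/f(t)\to-1$ as $t\to\infty$.

**(B)** $f$ continues holomorphically to the Riemann surface of the logarithm. It satisfies $|\zeta f(\zeta)|\le C$ for $|\arg\zeta|\le\pi/4$, and $|\zeta f(\zeta)|\le C_\Theta e^{C_\Theta|\zeta|}$ on every sector $|\arg\zeta|\le\Theta$.

These conditions hold for $e^{-t}$ and for the Yukawa functions $K_0(t)$ and $e^{-t}/t$. They imply $f(t)\le C_\epsilon t^{-1}e^{-(1-\epsilon)t}$. Let $H_\Lambda$ be the restriction of $H$ to $X\cap\Lambda$. The eigenvalue distribution $N_\lambda$ is the weak limit, as the cube $\Lambda$ grows, of the expected eigenvalue counting measure of $H_\Lambda$ per unit volume.

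Matrices like (1.1) were named Euclidean random matrices in Ref. 1. Zee and Affleck [2] related them to an electron among attractive impurities, computed the spectral tail by instantons, and proposed a magnetic version. They left the rest of the spectrum to other non-perturbative methods.

At low density the question goes back to Lifshitz [3]. He argued that every state sits on one impurity or is shared by two, and that the density of states has a deep dip at the band centre. The usual treatment keeps only nearest-neighbour pairs [4]. It gives $e^{-\omega_dr^d}$ for the fraction of eigenvalues with $|E|<e^{-\lambda r}$, where $\omega_d$ is the volume of the unit ball. This is uncontrolled for $r$ of order one, where most eigenvalues lie. A renormalization scheme for the variant with zero row sums is given in Ref. 5. The rigorous results we know concern other questions, such as moments [6] and the far tail [7].

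We show that the dilute limit is governed by the optimization problem

$$F(X)=\min_\pi\sum_{a\in X}c(a,\pi a),\qquad c(a,b)=|a-b|\ \ (a\neq b),\qquad c(a,a)=r, \tag{1.2}$$

where $\pi$ runs over the permutations of a finite set $X$. The optimum consists of monomers (fixed points), dimers (transpositions) and odd cycles of length at least three. Let $\mu(r)$ be the expected number of monomers per unit volume in a large cube. Define $\chi(r)$ in the same way for odd cycles, counting a cycle of length $n$ with the sign $(-1)^{(n-1)/2}$.

**Theorem 1 (eigenvalues).** *For $r>0$ the infinite-volume limits $\mu(r)$ and $\chi(r)$ exist and are continuous, and $\mu$ is the derivative of the optimal cost per unit volume. Moreover,*

$$\lim_{\lambda\to\infty}N_\lambda\{\pm E>e^{-\lambda r}\}=\tfrac12\,[1-\mu(r)\pm\chi(r)]. \tag{1.3}$$

*Finally, $\mu(r)\le e^{-\omega_d(r/2)^d}$, and $\log\mu(r)\sim-\omega_d(r/2)^d$ as $r\to\infty$.*

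The limit does not depend on $f$. For large $r$, the pair approximation is wrong by a factor $2^d$ in the exponent.

**Theorem 2 (eigenvectors).** *Let $\Lambda=[-L,L)^d$ with $L$ a power of two, and choose a real orthonormal eigenbasis of $H_\Lambda$. Call a basis vector exceptional if it is farther than $\epsilon$ from all vectors $\pm\delta_x$ and $(\pm\delta_x\pm\delta_y)/\sqrt2$. For every $\epsilon>0$,*

$$\lim_{\lambda\to\infty}\limsup_{L\to\infty}|\Lambda|^{-1}\,\mathbb E\,\#\{\text{exceptional eigenvectors}\}=0 .$$

This is Lifshitz's classification, with the thermodynamic limit taken first.

Now extrapolate Theorem 1 to fixed $\lambda$ and large $r$. The mean density of states in the window $|E|\le e^{-\lambda r}$ would be about $\exp[\lambda r-\omega_d(r/2)^d]$. This rises to a maximum and then falls to zero, which is the dip. The fall does not take place.

**Theorem 3 (band centre).** *There is $\lambda_0$, and for each $\epsilon>0$ there is $r_\epsilon$, such that for $\lambda\ge\lambda_0$, $r\ge r_\epsilon$ and every interval $I\subset[-e^{-\lambda r},e^{-\lambda r}]$,*

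$$N_\lambda(I)\ge|I|\exp\big[(1-\epsilon)\lambda r-\omega_d(r/2)^d\big]. \tag{1.4}$$

*In particular, as $\nu\to0$,*

$$\liminf_{\eta\downarrow0}\frac{N_\lambda([-\eta,\eta])}{2\eta}\ge\exp\big[(c_d-o(1))\,\nu^{-1/(d-1)}\big],\qquad c_d=\frac{d-1}{d}\Big(\frac{2^d}{d\,\omega_d}\Big)^{1/(d-1)}. \tag{1.5}$$

Thus $c_2=1/\pi$ and $c_3=\frac23\sqrt{2/\pi}$. The right side of (1.5) is the height of the extrapolated maximum. We expect it to be sharp, but we do not prove an upper bound.

Theorems 2 and 3 rest on a decay of correlations for (1.2).

**Theorem 4 (locality).** *Let $\Lambda$ be a union of cubes from a grid of mesh $L$, contained in a cube of side $3L$. Let $X$ be Poisson on $\Lambda$ with intensity between $1$ and $2$. There is $A=A(d)$ such that, with probability $1-O(L^{-p})$ for every $p$, deleting any one point changes the optimum of (1.2) only within distance $(\log L)^A$ of that point. The bound is uniform in $r>0$.*

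For matrices of fixed size, the link between exponentially small eigenvalues and optimal assignment is known [8]. It was used heuristically for bipartite lattices in Ref. 9. The ball-packing dual of (1.2) is studied in Ref. 10. Locality results for matchings with independent weights appear in Refs. 11 and 12. Here the weights are distances, and monomers can be arbitrarily rare.

Section II reviews the matching problem, and Sec. III proves Theorem 1. Section IV proves Theorem 4. Section V turns it into a Green's function estimate at fixed density, from which Sec. VI derives Theorems 2 and 3. Section VII extends Theorem 1 to the magnetic model of Ref. 2.

## II. Review of the Matching Problem

Let $X$ be finite and $r>0$. We write $X+x$ and $X-x$ for insertion and deletion. The *cover* of $\pi$ is $M=P_\pi+P_\pi^T$, where $P_\pi$ is the permutation matrix. It records $\pi$ up to the orientation of its cycles.

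Call $X$ *generic* if $r$ and the distances in $X$ are linearly independent over $\mathbb Q$. For fixed $r$ this holds almost surely, also after one deterministic point is added. Indeed, a nontrivial combination of distances is a nonconstant analytic function of one random point on the complement of the others, and this complement is connected.

A generic set has a unique optimal cover $M(X)$. It has no even cycle of length four or more, since such a cycle costs the average of its two dimer coverings.

A *packing* is a function $u:X\to\mathbb R$ for which every *slack* $c(a,b)-u_a-u_b$ is nonnegative, including $a=b$. One may think of disjoint balls of radii $u_a\le r/2$. A pair with zero slack is *tight*. For every $\pi$,

$$\text{cost}(\pi)=2\sum_au_a+\sum_a\text{slack}(a,\pi a). \tag{2.1}$$

We say that $u$ *certifies* $X$ if some cover uses only tight pairs. The optimal covers are then exactly the tight ones. A certificate exists: average the row and column potentials given by duality for the assignment problem. All certificates agree on the monomers and odd cycles of $M(X)$, which we call its *rigid components*.

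**Lemma 1.** *If $u$ certifies $X$, the open ball $B(a,u_a)$ contains at most one point of $X-a$. It contains none if $a$ is a monomer.*

*Proof.* Let $\pi$ be optimal, and let $b\ne a$ satisfy $|a-b|<u_a$. Then $u_b<0$, so $b'=\pi b\ne b$. If $b'\ne a$, then $|a-b'|\le|a-b|+u_b+u_{b'}<u_a+u_{b'}$, which is impossible. Hence $\pi b=a$. ∎

A *trail* from $x$ in $X$ consists of a packing $u$ of $X+x$ that certifies $X$, and distinct points $p_0=x,p_1,\dots,p_{2n}$ with $n\ge0$. We require that consecutive points are tight, that each $\{p_{2i-1},p_{2i}\}$ is a dimer of $M(X)$, and that $p_{2n}$ is tight with either

- (a) a point of a rigid component of $M(X)$, or
- (b) a point $p_{2j}$ with $j\le n$, called the *base*.

**Lemma 2.** *If $X+x$ is generic, a trail exists, and any trail determines $M(X+x)$ as follows. In case (a), shift the dimers along the trail, pair $p_{2n}$ with the point it touches, and split the rest of that component into dimers. In case (b), shift the dimers up to the base and close $p_{2j},\dots,p_{2n}$ into an odd cycle, or a monomer if $j=n$.*

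*Proof.* The covers described are tight, hence optimal.

For existence, maximize $u_x$ over packings of $X+x$ that certify $X$. Grow a tree as in the Hungarian algorithm. Declare $x$ outer. Whenever an outer point is tight with one end of a dimer not yet in the tree, add that dimer, with the touched end inner and the other end outer.

When the growth stops, some outer point is tight with a rigid point or with an outer point, possibly itself. Otherwise we could raise $u$ slightly on outer points and lower it on inner points, which would increase $u_x$.

In the first case, the path from the root is a trail of type (a). In the second, if one of the two points is an ancestor of the other or equal to it, follow the tree to the lower one. Otherwise follow the tree to one point, cross to the other, and climb to just below their last common ancestor. This gives a trail of type (b). ∎

## III. Relationship between the Spectrum and the Matching

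Fix a finite set $X$ and let $\lambda\to\infty$. If $|z|=e^{-\lambda(r+o(1))}$, the term of a permutation $\pi$ in $\det(H-z)$ has modulus

$$e^{-\lambda(\text{cost}(\pi)+o(1))}. \tag{3.1}$$

Permutations with the same cover give equal terms. A unique optimal cover therefore dominates the determinant.

**Lemma 3.** *Let $X$ be generic with $n$ points. Let $M(X)$ have $k$ monomers and signed cycle count $\sigma$. For $E=te^{-\lambda r}$ with $t\ne0$ fixed and $\lambda$ large, $H$ has exactly $\frac12(n+\sigma-k\operatorname{sgn}t)$ eigenvalues above $E$.*

*Proof.* Multiply the entries of $H-E$ outside the support of $M(X)$ by $\theta\in[0,1]$. By (3.1) the determinant never vanishes, so we may compute the signature at $\theta=0$.

A monomer contributes $-\operatorname{sgn}t$ and a dimer contributes $0$. An odd cycle of length $l$ has positive determinant. Deleting one vertex leaves a path with signature $0$ and determinant of sign $(-1)^{(l-1)/2}$. The cycle therefore contributes $(-1)^{(l-1)/2}$. ∎

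**Lemma 4.** *Let $X$ have at least two points and rationally independent distances. As $r$ increases, the optimal cover changes at finitely many thresholds. At each threshold $r_0$ no monomer appears, and one of two things happens.*

1. *One monomer $x$ disappears. As $\lambda\to\infty$, there is an eigenvalue of modulus $e^{-\lambda(r_0+o(1))}$ with eigenvector $\delta_x+o(1)$.*
2. *Two monomers $x,y$ disappear. There are two eigenvalues of opposite signs and modulus $e^{-\lambda(r_0+o(1))}$, with eigenvectors $(\delta_x\pm\delta_y)/\sqrt2+o(1)$.*

*This accounts for all eigenvalues.*

*Proof.* Take a certificate at $r_0$. Consider the rational symmetric matrices that are supported on tight pairs and have zero row sums. Each has zero total cost. If its trace also vanishes, independence of the distances forces the matrix to vanish. So these matrices form a space of dimension at most one.

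The difference $M-M'$ of the covers before and after $r_0$ spans this space. Its support is therefore connected, and on $n'$ vertices it has at most $n'+1$ pairs. Hence it has at most two diagonal entries. The number of monomers is the slope of the concave function $r\mapsto F$, so it decreases at $r_0$. Thus $j\in\{1,2\}$ monomers disappear and none appears. Since diagonal entries of covers are $0$ or $2$, no third cover is optimal at $r_0$.

The covers $M$ and $M'$ contribute terms $az^{k+j}$ and $bz^k$ to $\det(H-z)$. Put $E_0=|b/a|^{1/j}=e^{-\lambda(r_0+o(1))}$ and $z=E_0\zeta$. The quantity $-z(H-z)^{-1}_{xx}$ is the sum of the terms that fix $x$, divided by the determinant. For a disappearing monomer $x$ it converges to

$$\frac{\zeta^j}{\zeta^j+\operatorname{sgn}(b/a)},$$

locally uniformly away from $0$ and the poles. By Hurwitz's theorem each pole is the limit of exactly one rescaled eigenvalue. The poles are thus real, and equal $\pm1$ when $j=2$. Taking residues gives $\psi(x)^2\to1/j$ for the corresponding eigenvectors.

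All points are monomers for small $r$, and none is for large $r$. So the numbers $j$ add up to $|X|$. ∎

*Proof of Theorem 1.* Let $n_L(E)$ be the expected number of eigenvalues above $E$ per unit volume in a cube of side $L$. Tile a much larger cube by such blocks, and fix $w\ge1$.

The entries joining different blocks at distance at most $w$ form a matrix of expected rank at most $Cw/L$ per unit volume. The other entries between blocks have expected squared Hilbert–Schmidt norm at most $Ce^{-\lambda w}$ per unit volume. By the min–max principle, any limit point $N_\lambda$ satisfies

$$n_L(E+\eta)-e\le N_\lambda(E,\infty)\le N_\lambda[E,\infty)\le n_L(E-\eta)+e,\qquad e=\frac{Cw}{L}+\frac{Ce^{-\lambda w}}{\eta^{2}}. \tag{3.2}$$

Taking $w=\sqrt L$ and $L\to\infty$ shows that the limit $N_\lambda$ exists.

Now take $E=\pm e^{-\lambda r}$, $\eta=|E|/2$ and $w=2r+1$. Let $\mu_L,\chi_L$ be the finite-volume densities. By Lemma 3, the upper and lower limits of $N_\lambda(E,\infty)$ as $\lambda\to\infty$ are both within $C(r+1)/L$ of $\frac12(1+\chi_L\mp\mu_L)$. Hence the limits in $\lambda$ and in $L$ both exist, and (1.3) holds.

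The functions $\mu_L,\chi_L$ are continuous, since each $r$ is almost surely generic, and they converge locally uniformly. Also $L^{-d}\mathbb EF=\int_0^r\mu_L$. This proves the first assertions.

By Lemma 1 a monomer is the centre of an empty ball of radius $r/2$, which gives the upper bound on $\mu$. For the lower bound, insert a point $x$ far from the boundary, and condition the ball of radius $r/(2-2\epsilon)$ about $x$ to contain no point of $X$. For large $r$, with conditional probability at least $1/2$, every $a\in X$ has two other points within $\epsilon|a-x|$. By Lemma 1 a certificate of $X$ then extends to $X+x$ with $u_x=r/2$. So $x$ is a monomer, and $\mu(r)\ge\frac12\exp[-\omega_d(r/(2-2\epsilon))^d]$. ∎

## IV. Locality Analysis

Let $\Lambda$ and $X$ be as in Theorem 4, and put $K=\log L$. A quantity is *negligible* if it is $O(L^{-p})$ for every $p$, uniformly in $r$, $\Lambda$ and the intensity. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. We use three standard facts.

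**(P1)** W.o.p. every ball of radius $K$ centred in $\Lambda$ contains at least three points, and every ball of radius $20K$ contains at most $K^{d+1}$. By Lemma 1, certificates of $X$ or $X+x$ then satisfy $u\le K$, and tight pairs have length at most $2K$.

**(P2)** By the Mecke formula, a property that holds w.o.p. for $X$ holds w.o.p. for all the sets $X-y$ at once.

**(P3)** Mark each cube of a grid of mesh at least $1$ with probability $o(1)$. Suppose the marks are jointly independent for cubes more than a fixed number of steps apart. By the Peierls argument, w.o.p. no connected family of $K^2$ marked cubes meets $\Lambda$. Cubes sharing a corner count as adjacent.

The idea is that a trail passing a given place could have been stopped there, at a modest cost in probability, by moving one dimer so that it closes a triangle. Since a trail stops only once, long trails must be rare.

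Put $\delta=K^{-10d}$. The *excess* of an ordered triple is $|a-b|+|b-c|-|a-c|$. Fix $x$, a finite $Z\subset\Lambda$, and $v,v'\in Z$. Suppose $Z+x$ is generic and has at most $K^{d+1}$ points within $20K$ of $v$. We define two sets of pairs in $\Lambda^2$, considering only pairs that keep the configuration generic.

Let $\mathcal A(Z,v,v')$ be the set of $(w,w')$ for which $Z+w+w'$ has a trail from $x$ with

$$(p_{2k},p_{2k+1},p_{2k+2},p_{2k+3})=(v,w,w',v')$$

for some $k$, such that $w'$ is not the base, $u\le K$, $u_v\ge\delta/2$, and all excesses of the triangle $vww'$ are at least $\delta$.

Let $\mathcal B(Z,v)$ be the set of $(z,z')$ within $2K$ of $v$ for which $zz'$ is a dimer of $M(Z+z+z')$ and $vzz'$ is a cycle of $M(Z+z+z'+x)$.

All sets below are projections of Borel sets, hence Lebesgue measurable.

**Lemma 5.** $|\mathcal A(Z,v,v')|\le K^{C}|\mathcal B(Z,v)|$, *with $C=C(d)$.*

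*Proof.* Let $W$ be the set of values of $u_v$ over all trails in the definition of $\mathcal A$. We compare both sides with $|W|$.

*Upper bound on $\mathcal A$.* Take two such trails, with packings $u,\tilde u$, and put $\Delta=\tilde u-u$ on $Z+x$. Let $p_i$ be the points of the first trail.

Both packings certify $Z$. Hence $\Delta$ vanishes on rigid components and takes opposite values on the two ends of each dimer of $M(Z)$. Both also certify $Z+x-v$, as one sees by shifting the dimers before $v$. So $\tilde u$ is tight on the shifted dimers of the first trail, and

$$\Delta_{p_0}=\Delta_{p_2}=\dots=\Delta_v .$$

On pairs that are tight for $u$ we have $\Delta_a+\Delta_b\le0$. Therefore

$$-\Delta_{v'}=\Delta_{p_{2k+4}}\le\Delta_{p_{2k+6}}\le\dots\le\Delta_{p_{2n}}.$$

In case (a), $\Delta_{p_{2n}}\le0$. In case (b) with $j\le k$, $\Delta_{p_{2n}}\le-\Delta_v$. In case (b) with $j\ge k+2$, we get $-2\Delta_{v'}\le\Delta_{p_{2j}}+\Delta_{p_{2n}}\le0$. In all cases $-\Delta_{v'}\le|\Delta_v|$. Exchanging the trails gives $|\Delta_{v'}|\le|\Delta_v|$.

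It follows that

$$u_v+u_{v'}=|v-w|-|w-w'|+|w'-v'| \tag{4.1}$$

is a $2$-Lipschitz function of $u_v$. Its values form a set of measure at most $2|W|$. Fix $w'$ and the direction of $w-v$. The right side of (4.1) is nondecreasing in $|w-v|$. On $\mathcal A$ its derivative is $1-\cos\angle vww'\ge\delta^2/8K^2$. Integrating gives $|\mathcal A|\le K^C|W|$.

*Lower bound on $\mathcal B$.* Let $s=u_v\in W$. Call a unit vector $\theta$ *free* if the point $t=v+s\theta$ satisfies

$$B(t,\kappa)\subset\Lambda,\qquad |a-t|\ge u_a+2\kappa\quad\text{for all }a\in Z+x-v .$$

Only points $a$ within $3K$ of $v$ can violate the second condition. Since $u_a\le|a-v|-s$, a violation requires $s(1-\theta\cdot e)<2\kappa$, where $e$ is the direction of $a-v$. So each $a$ excludes a cap of radius $C\sqrt{\kappa/\delta}$. The first condition holds on a fixed portion of the orthant pointing from $v$ towards the centre of its grid cube. With $\kappa=K^{-C}$, the free directions therefore have measure at least $c(d)>0$.

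Let $\theta$ be free and $|h|<\kappa/2$. The function

$$\sigma(b)=\tfrac12\big(b+|b\theta+h|-|h|\big)$$

is $1$-Lipschitz and lies between $b-|h|$ and $b$. Choose $b\in[s,s+|h|]$ with $\sigma(b)=s$, and put

$$z=v+b\theta,\qquad z'=z+h,\qquad u_z=|z-v|-s,\qquad u_{z'}=|z'-v|-s.$$

Both points lie in $B(t,\kappa)$, and both radii are at most $\kappa\le s\le r/2$. So $u$ is a packing of $Z+x+z+z'$ in which $v,z,z'$ are mutually tight. It certifies $Z$ together with the dimer $zz'$, and also $Z+x-v$ together with the triangle $vzz'$. Hence $(z,z')\in\mathcal B$ whenever the configuration is generic.

For fixed $\theta$ and $h$, the measure of the values $b$ so obtained is at least that of the corresponding values $s$. Fubini's theorem gives $|\mathcal B|\ge c\kappa^d\delta^{d-1}|W|$. ∎

*Proof of Theorem 4.* Fix $x\in\Lambda$. For $i\ge1$, let $\mathcal S_i$ be the shell $iK^5\le|y-x|<(i+1)K^5$. Let $\mathcal R_i$ be the event that some trail from $x$ reaches distance $iK^5$. Let $\mathcal E_i$ be the event that $M(X+x)$ has a triangle inside $\mathcal S_i$ that is not in $M(X)$. By Lemma 2 the $\mathcal E_i$ are disjoint, and

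$$t_i:=\sum_{j\ge i}\mathbb P(\mathcal E_j)\le\mathbb P(\mathcal R_i).$$

Mark a cube of side $2K$ if some triple of points within $20K$ of it has excess below $\delta$. This has probability at most $CK^{3d}\delta^{1/2}=o(1)$. By (P1) and (P3), w.o.p. any trail crossing $\mathcal S_i$ visits an unmarked cube in the middle third of the shell.

Of the next two even indices on the trail, at least one, $2k$, has $p_{2k+2}$ different from the base. Tightness shows that $2u_{p_{2k}}$ is at least the excess of $(p_{2k-1},p_{2k},p_{2k+1})$. So $(w,w')\in\mathcal A(X-w-w',v,v')$ for these points.

We now apply the Mecke formula, Lemma 5, and the Mecke formula again. In the sums, $v$ runs over points in the middle half of $\mathcal S_i$ with at most $K^{d+1}$ points within $20K$, and $|v'-v|\le6K$. With $\eta$ negligible,

$$\mathbb P(\mathcal R_{i+1})-\eta\le4\,\mathbb E\sum_{v,v'}|\mathcal A(X,v,v')|\le K^{C}\,\mathbb E\sum_v|\mathcal B(X,v)|\le 2K^{C}\,\mathbb P(\mathcal E_i). \tag{4.2}$$

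Thus $t_{i+1}\le2K^C(t_i-t_{i+1})+\eta$. Iteration gives $t_{i+1}\le(1+K^{-C}/2)^{-i}+\eta$. For $i\approx K^{C+2}$ this is negligible, and by (4.2) so is $\mathbb P(\mathcal R_{i+2})$.

Hence w.o.p., for every $x\in X$, all trails from $x$ in $X-x$ stay within $R_0=K^{C'}$ of $x$. An odd cycle of $M(X)$ through $x$ is such a trail, by Lemma 2. So all odd cycles have diameter at most $R_0$. By (P2) the same is true in every $M(X-x)$. Lemma 2 now shows that $M(X)-M(X-x)$ is supported within $R=2R_0+2K$ of $x$. ∎

We need a consequence for cofactors. Let $F_{xy}$ be the least cost of a bijection from $X-x$ to $X-y$, and put $g(x,y)=F_{xy}-F(X)$. By (3.1) and Cramer's rule, $g$ is the decay exponent of the Green's function.

**Proposition 6.** *At unit intensity there is $A'=A'(d)$ such that, w.o.p., $g(x,y)\ge K^{-A'}|x-y|-3K$ for all $x,y\in X$.*

*Proof.* Put $h_a=\frac12[F(X)-F(X-a)]$. By (2.1), $h_a\le u_a\le K$.

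*Step 1: distant points do not interact.* By Theorem 4 and (P2), the matrix

$$M(X)-M(X-a)-M(X-b)+M(X-a-b)$$

is supported within $R$ of $a$, and also within $R$ of $b$. So w.o.p. it vanishes whenever $|a-b|>2R$, and then

$$h_a(X)=h_a(X-b). \tag{4.3}$$

Superpose an optimal bijection $X-a\to X-b$ and its inverse, viewed as matchings of rows to columns. Exchange them along the alternating path that starts at row $a$. The result is a pair of permutations, either of $X$ and $X-a-b$, or of $X-a$ and $X-b$. By (4.3), in both cases $2F_{ab}\ge F(X-a)+F(X-b)$. Thus

$$g(a,b)\ge-h_a-h_b\qquad(|a-b|>2R). \tag{4.4}$$

*Step 2: the gain from a pair.* For $a\ne b$, put $\tau_{ab}=|a-b|-h_a-h_b$. If $ab$ is an edge of an odd cycle of $M(X)$, a certificate of $X$ also certifies $X-a$ and $X-b$, so $\tau_{ab}=0$.

Otherwise $M(X)_{ab}\in\{0,2\}$. Add optimal permutation matrices of $X-a$ and $X-b$, together with unit entries at $(a,b)$ and $(b,a)$. By König's theorem the sum splits into two permutations of $X$, of total cost $2F(X)+2\tau_{ab}$. The $(a,b)$ entries of their covers add up to $2$. So one of these covers differs from $M(X)$ in row $a$ and costs at most $F(X)+2\tau_{ab}$. In particular $\tau_{ab}>0$.

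*Step 3: small gains do not percolate.* Call $a$ *fragile* if $0<\tau_{ab}<\delta'$ for some $b$ within $3K$. Mark a cube $Q$ of side $3R$ if it contains a fragile point. We bound the probability of a mark by an isolation argument, as in Ref. 13.

Given $X-a$, the least cost of a cover in which $a$ has prescribed neighbours $b,b'$ is $|a-b|+|a-b'|$ plus a constant. For a monomer it is a constant. By (2.1), a cover within $2\delta'$ of the optimum uses only pairs shorter than $3K$. By Step 2, a fragile point therefore satisfies

$$|\phi(a)-\text{const}|<2\delta',\qquad \phi(a)=\sum_in_i|a-b_i|,$$

with at most four nearby points $b_i$ and bounded integers $n_i$, not all zero. The constant depends only on $X-a$ and the two choices of neighbours.

The squared measure of such $a$ is at most the measure of the pairs $(a,a')$ with $|\phi(a)-\phi(a')|<4\delta'$. As a function of $(a,a',b_i)$, this difference is algebraic and almost everywhere nonzero. On the unit cube its modulus therefore dominates that of a nonzero polynomial, namely a multiple of the lowest nonzero coefficient of its equation. So its sublevel sets have polynomially small measure. By scaling and the Mecke formula, $Q$ is marked with probability at most $R^C\delta'^{\,c}+o(1)$. This is $o(1)$ for $\delta'=K^{-C''}$.

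To obtain independence, let $Q^+$ be the concentric cube of side $9R$. Let $X^Q$ be $X$ resampled outside $Q^+$, with fresh randomness for each $Q$. Both $X$ and $X^Q$ can be grown into their union by adding points outside $Q^+$ at independent uniform times. The intermediate processes are Poisson with intensity in $[1,2]$. By (4.3) and the Mecke formula, the expected number of insertions that change some $h_a$ within $3K$ of $Q$ is negligible.

So w.o.p. every $Q$ has the same mark in $X$ as in $X^Q$. The latter marks are independent when the $Q^+$ are disjoint, and (P3) applies.

Consider a walk in $X$ with steps at most $4K$ and diameter at least $RK^3/4$. We claim that it has a step $ab$, $a\ne b$, with $\tau_{ab}\ge\delta'$. Otherwise each nontrivial step either has fragile ends or lies on an odd cycle, and odd cycles have diameter at most $R$. The fragile points on the walk would then give more than $K^2$ connected marked cubes.

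*Step 4: cutting the path.* Superpose an optimal permutation $\pi$ and an optimal bijection $X-x\to X-y$. There is an alternating path $p_0=x,\dots,p_{2n+1}=y$ from row $x$ to column $y$, with $p_{2i+1}=\pi p_{2i}$. For even $i$ and odd $j>i$, put

$$s(i,j)=\sum_{k=i}^{j-1}(-1)^{k+1}c(p_k,p_{k+1}).$$

Switching $\pi$ along a subpath gives $s(i,j)\ge g(p_i,p_j)$. Switching the bijection along the whole path gives $g(x,y)\ge s(0,2n+1)$.

If $e$ is a step with even index $i$ and odd index $j=i\pm1$, then

$$s(0,2n+1)=s(0,j)+c(e)+s(i,2n+1).$$

Cut in this way at successive nontrivial steps $e_1,e_2,\dots$ that are more than $2R$ from each other and from $x,y$. By (4.4),

$$g(x,y)\ge-2K+\sum_l\tau_{e_l}. \tag{4.5}$$

Also, $s(0,2n+1)$ equals $-u_x-u_y$ plus the slacks of the steps. Call a step *long* if its length exceeds $4K$. Then

$$g(x,y)\ge-2K+\tfrac12\sum_{e\text{ long}}|e|. \tag{4.6}$$

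There are $n'=\lfloor|x-y|/RK^3\rfloor$ shells of width $RK^3$ around $x$ that separate it from $y$. A long step meets at most $|e|/2$ of them. If half the shells meet long steps, (4.6) gives $g\ge n'/2-2K$.

Otherwise consider, in each remaining shell, the first complete outward crossing of its middle third. By Step 3 it contains a step with $\tau\ge\delta'$. Then (4.5) gives $g\ge\delta'n'/2-2K$. ∎

## V. Green's Function at Fixed Density

The expansion (3.1) applies only in a fixed volume. To reach arbitrary volumes we use multiscale analysis [14]. There is no random potential to average over, so we control resonances through analyticity in the positions. The use of Cartan's estimate for this purpose follows Bourgain [15].

We need the following standard form of that estimate [16]. Let $\phi$ be holomorphic with $|\phi|\le1$ in a disc of radius $\beta$ with real centre. Let $I$ be the concentric interval of length $\beta$. If $\max_I|\phi|\ge e^{-a}$, then for $t\ge1$, with absolute constants,

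$$|\{s\in I:|\phi(s)|<e^{-at}\}|\le C\beta e^{-ct}. \tag{5.1}$$

An *$\ell$-cube* is a cube of the grid $\ell\mathbb Z^d$, with $\ell$ a power of two. We write $G_Y=(H_Y-E)^{-1}$.

**Lemma 7.** *There are $C_1=C_1(d)$ and $\lambda_1$ such that the following holds for every integer $J\ge1$, all $\ell\ge\ell_1(J)$, $\lambda\ge\lambda_1$ and $E\in\mathbb R$. Let $S$ be a union of at most $J$ $\ell$-cubes. Let $Y$ be a fixed set of at most $\ell^J$ points outside $S$, with $\|G_Y\|\le e^{2\lambda\ell^{2/3}}$.*

*Call $Z\subset S$ admissible if each cube of $S$ contains between $2$ and $2\ell^d$ of its points, and if, among the pairs in $Y\cup Z$ with an end in $Z$, none is shorter than $\ell^{-J}$ and at most $J$ are shorter than $\ell^{-2}$. For $Z$ Poisson on $S$,*

$$\mathbb P\big(Z\text{ admissible},\ \|G_{Y\cup Z}\|>e^{\lambda\ell^{C_1}}\big)\le e^{-\ell}.$$

*Proof.* Condition on the number of points in each cube, and let $\mathbf x=(x_1,\dots,x_n)$ list $Z$. Let $V$ be the hopping matrix between $Z$ and $Y$, and put

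$$\Gamma=H_Z-E-V^TG_YV,\qquad \Phi(\mathbf x)=\det\frac{\Gamma}{1+|E|},\qquad D=\lambda\ell^{d+2}. \tag{5.2}$$

*A reference configuration.* We construct $\mathbf y$ using a grid of spacing $1/5$ in the concentric half-size copy of each cube.

If $|E|\ge e^{-\lambda/20}$, place single points at grid sites. Then $\|H_Z\|\le Ce^{-\lambda/10}$. Otherwise place pairs of length $1/50$, and one equilateral triangle of that side if the count is odd. These blocks have eigenvalues of modulus at least $e^{-\lambda/25}$, and their coupling has norm at most $Ce^{-2\lambda/25}$.

In both cases $\|V^TG_YV\|\le e^{-\lambda}$, so $|\Phi(\mathbf y)|\ge e^{-\lambda n}\ge e^{-D}$.

*A path without collisions.* Label the points within each cube so as to maximize $\sum x_i\cdot y_i$. Then $\mathbf x$ is uniform on a convex set containing $\mathbf y$, and $(x_i-x_j)\cdot(y_i-y_j)\ge0$ within each cube. We use the displacement interpolation [17]

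$$\mathbf x(s)=(1-s)\mathbf x+s\mathbf y .$$

Write $\Delta(s)=\Delta+s\dot\Delta$ for the difference vector of a pair with at least one moving end. Then $|\dot\Delta|\le2\sqrt d\,\ell$, and for $0<s\le1$,

$$|\Delta(s)|\ge cs,\qquad|\Delta(s)|\ge c|\dot\Delta|\min(s,\,1-s+\ell^{-2}). \tag{5.3}$$

Within a cube this follows from $|\Delta(s)|\ge\max\{(1-s)|\Delta(0)|,\,s|\Delta(1)|\}$. For other pairs it holds because $x_i(s)$ is at least $s\ell/4$ from the faces of its cube.

*Continuation.* Fix an admissible $\mathbf x$. Put $s=e^w$ and $s_*=\ell^{-J-3}$, and consider centres $w\in[\log s_*,0]$. By (5.3), every distance $\sqrt{\Delta(s)\cdot\Delta(s)}$ continues, with argument below $\pi/4$, to a disc in $w$ of radius

$$\beta_0(w)=c\min(1,|w|+\ell^{-2}).$$

For very negative $w$ we can use larger discs. The branch points $\zeta,\bar\zeta$ of a pair have modulus $|\Delta|/|\dot\Delta|$. Let $\mathcal Z$ consist of all the numbers $\log|\zeta|$ and the half-line $[-4\log\ell,\infty)$. By admissibility, $\mathcal Z$ has at most $J$ points outside this half-line. Put

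$$\beta_1(w)=\min(J,\operatorname{dist}(w,\mathcal Z)-1).$$

On the disc of radius $\beta_1$, each distance has one of the forms

$$|\Delta|\sqrt{(1-s/\zeta)(1-s/\bar\zeta)}\quad(|s/\zeta|\le1/e),\qquad s|\dot\Delta|\sqrt{(1-\zeta/s)(1-\bar\zeta/s)}\quad(|\zeta/s|\le1/e).$$

The first has argument below $\pi/4$. The second has argument at most $J+1$ and modulus at most $1$.

On all these discs the distances have modulus at least $cs_*$. By (B), $\Gamma$ is holomorphic there, with

$$\|\Gamma\|\le(1+|E|)e^{\lambda\ell},\qquad|\Phi|\le e^{D}.$$

The same holds for $|s|<2s_*$, where each difference vector changes by less than a tenth of its length.

*Propagation.* The function $\beta=\max(\beta_0,\beta_1)$ is $1$-Lipschitz, and

$$\int_{\log s_*}^0\frac{dw}{\beta(w)}\le C\log\ell+\frac{(J+3)\log\ell}{J}+CJ^2\le C'\log\ell$$

for $\ell\ge\ell_1(J)$. The constant $C'$ does not depend on $J$.

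Apply (5.1) to $e^{-D}\Phi$, starting at $w=0$. Each application lets us move left by between $\beta/4$ and $\beta/2$, while multiplying the exponent of the lower bound by an absolute constant. After $O(\log\ell)$ moves we reach $s\in(0,s_*]$ with $|\Phi|\ge e^{-D\ell^C}$.

Apply (5.1) once more, on $|s|<2s_*$. It shows that $|\Phi|<e^{-D\ell^{C+3}}$ on at most a fraction $Ce^{-c\ell^2}$ of $[-s_*,s_*]$.

Along any ray from $\mathbf y$, each admissible point is thus the centre of an interval on which $\Phi$ is this small with relative measure at most $Ce^{-c\ell^2}$. A compact set of such points has a cover by these intervals with overlap at most two. The normalized radial coordinate of $\mathbf x$ has density at most $nd$. So the probability that $\mathbf x$ is admissible and $|\Phi(\mathbf x)|<e^{-D\ell^{C+3}}$ is at most $e^{-\ell}$.

Outside this event, Cramer's rule bounds $\Gamma^{-1}$, and block inversion bounds $G_{Y\cup Z}$. ∎

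For an $L$-cube $Q$, let $Q^+$ be the concentric cube of side $3L$. Call $Q$ *regular* if $Q^+$ contains at most $2(3L)^d$ points, none within $e^{-\sqrt L}$ of $\partial Q^+$. Call $Q$ *$E$-good* if it is regular and, for every union $\Lambda\subset Q^+$ of $L$-cubes, $G_\Lambda$ exists and

$$|G_\Lambda(x,y)|<\exp\lambda\big[L^{2/3}-(\gamma+4L^{-1/3})|x-y|\big]. \tag{5.4}$$

For a good cube, $x\in Q\cap\Lambda$ and $b\notin Q^+$, put $T(x,b)=\sum_aG_\Lambda(x,a)H_{ab}$. Since $|x-b|\ge L$, for large $L$ and small $\gamma$ we have

$$|T(x,b)|\le\exp\big[-\lambda L^{2/3}-\lambda(\gamma+L^{-1/3})|x-b|\big]. \tag{5.5}$$

**Proposition 8.** *There are $\gamma>0$, $p\ge6d$, $L_0$ and $\lambda_0$ such that an $L$-cube is $E$-good with probability at least $1-L^{-p}$, for all $L\ge L_0$, $\lambda\ge\lambda_0$ and $E\in\mathbb R$.*

*Proof.* Choose an integer $\alpha\ge\max(3,2C_1)$ and put $p=2\alpha d$. Then choose $J$ large, $L_0$ large, $\gamma=(2L_0)^{-\alpha}$, and finally $\lambda_0$.

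*The scales $L_0\le L\le(2L_0)^\alpha$.* Write $|E|=e^{-\lambda r}$. The cost difference of two distinct covers is a random variable without atoms, shifted by a multiple of $r$. So for each of these finitely many volumes there is $\eta>0$, independent of $r$, such that the best cover beats all others by $\eta$ with probability as close to one as we wish. We may also assume that all distances exceed $\eta$ and that $Q$ is regular.

On this event (3.1) is uniform in $E$. For large $\lambda$, Cramer's rule gives $|G_\Lambda(x,y)|\le e^{-\lambda(g(x,y)-1)}$. For $r>0$, Proposition 6 now gives (5.4) with room to spare. For $r\le0$ the identity is optimal and $g(x,y)\ge|x-y|$. The case $E=0$ follows by letting $E\to0$ and using Fatou's lemma.

*Larger scales.* Choose $\ell$ with $\ell^\alpha\le L<(2\ell)^\alpha$. We discard three events, each of probability $o(L^{-p})$.

First, $Q^+$ may contain $3\alpha$ bad $\ell$-cubes with disjoint enlargements. By induction this has probability at most $[(3L)^d\ell^{-p}]^{3\alpha}\le CL^{-3\alpha d}$. Otherwise it contains at most $3\alpha5^d$ bad cubes.

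Second, $Q$ may be irregular, or some union of at most $3\alpha5^d$ $\ell$-cubes may carry an inadmissible configuration. Only the count of short pairs needs comment. Expose the points of a cube of side $3\ell$ one at a time. The probability that $k$ of them fall within $2\ell^{-2}$ of an earlier point is $O(\ell^{-dk})$. If fewer do, at most $k^2$ pairs are shorter than $\ell^{-2}$. We take $k$ large and then $J$ large.

Third, the exceptional event of Lemma 7 may occur for some $\Lambda$ and $S\subset\Lambda$, with $Y=X\cap(\Lambda\setminus S)$ satisfying its hypotheses. There are polynomially many choices, each of probability at most $e^{-\ell}$.

Now fix $\Lambda$, and let $S$ be the union of its bad $\ell$-cubes. Put $\gamma'=\gamma+\ell^{-1/3}$ and use the submultiplicative norm

$$\|P\|_*=\max_x\sum_y|P(x,y)|e^{\lambda\gamma'|x-y|}.$$

For $x\in Y$, let $P(x,\cdot)$ be row $x$ of the Green's function of $Y$ restricted to the enlarged $\ell$-cube of $x$. Then

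$$P(H_Y-E)=1+T. \tag{5.6}$$

By (5.5), $\|T\|_*\le1/2$. Hence $\|G_Y\|\le\|G_Y\|_*\le e^{2\lambda\ell^{2/3}}$. Lemma 7 then gives $\|\Gamma^{-1}\|\le\|G_\Lambda\|\le e^{\lambda\sqrt L}$.

The off-diagonal entries of $\Gamma$ are at most $e^{\lambda(\ell-\gamma'|a-b|)}$. Fix $a_0\in Z=X\cap S$. Let $\varphi(a)$ be the minimum of

$$\sum_i\big(\gamma'|a_i-a_{i+1}|-3\sqrt L\big)_+$$

over chains in $Z$ from $a_0$ to $a$. Conjugation by $e^{\lambda\varphi}$ changes each entry of $\Gamma$ by at most $e^{-2\lambda\sqrt L}$. Therefore $|\Gamma^{-1}(a,a_0)|\le2e^{\lambda\sqrt L-\lambda\varphi(a)}$.

Since $Z$ lies in at most $J$ cubes of diameter below $\sqrt L$, we have $\varphi(a)\ge\gamma'|a-a_0|-4J\sqrt L$. So $\|\Gamma^{-1}\|_*\le e^{6J\lambda\sqrt L}$. Block inversion gives $\|G_\Lambda\|_*<e^{\lambda L^{2/3}}$, which implies (5.4). ∎

## VI. Eigenvectors and the Band Centre

In this section $\Lambda=[-L',L')^d$, where $L'$ is a large power of two. All estimates are uniform in $L'$.

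*Proof of Theorem 2.* We first pass from one energy to all energies, in the spirit of Ref. 18. For a regular $L$-cube, the bad energies are defined by $O(L^{2d})$ polynomial inequalities of degree $O(L^d)$. They form $O(L^{3d})$ compact intervals. Two such sets meet only if an endpoint of one lies in the other. By independence and Proposition 8, two $L$-cubes with disjoint enlargements have a common bad energy with probability $O(L^{-3d})$.

Fix an $L_1$-cube $Q\subset\Lambda$. For $x\in Q$ and $y\notin Q^+$, choose $L$ with $4L\le|x-y|_\infty<8L$. Only boundedly many pairs of cubes arise at each scale. So, with probability tending to one as $L_1\to\infty$, for all such $x,y$ and every energy, one of the two $L$-cubes containing them is good. We may also assume that $Q$ is regular, and that balls about $Q$ of radius $t\ge L_1$ contain $O(t^d)$ points.

If the cube of $x$ is good at the eigenvalue of $\psi_k$, then $\psi_k(x)=-\sum_bT(x,b)\psi_k(b)$, and likewise for $y$. By (5.5) and the Cauchy–Schwarz inequality,

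$$\sum_k|\psi_k(x)\psi_k(y)|\le e^{-c\lambda|x-y|}\qquad(x\in Q,\ y\notin Q^+). \tag{6.1}$$

Suppose $|\psi_k(x)|\ge1/\lambda$ for some $x\in Q$. By (6.1), $\psi_k$ is an approximate eigenvector of $H_{Q^+\cap\Lambda}$, with error $e^{-c\lambda L_1/2}$.

By Lemma 1 and (P1), the thresholds of $X\cap Q^+\cap\Lambda$ are w.o.p. at most $2\log L_1$. Lemma 4 then shows that, with probability tending to one as $\lambda\to\infty$, its eigenvalues are at least $e^{-3\lambda\log L_1}$ apart and its eigenvectors are within $\epsilon/2$ of the stated forms. For large $L_1$ the error is much smaller than this spacing. So $\psi_k$ is not exceptional.

On the intersection of these events, for $x\in X\cap Q$,

$$\sum_{k\text{ exceptional}}\psi_k(x)^2\le\frac1\lambda\sum_y\sum_k|\psi_k(x)\psi_k(y)|\le\frac{CL_1^d}{\lambda}.$$

The left side is always at most one, and its sum over $x$ is the number of exceptional eigenvectors. Average over $Q$, let $\lambda\to\infty$, and then let $L_1\to\infty$. ∎

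The mechanism behind Theorem 3 is the following. A site at the centre of a void of radius $R$ has its level shifted by about $e^{-2\lambda R}$. A distant pair shifts it one way, and a distant triangle shifts it the other way. As the site moves between the two, its level passes through zero very slowly.

*Proof of Theorem 3.* Fix a small $\epsilon>0$ and put $r=2(1+3\epsilon)R$, with $R$ large. Error terms $o(R)$ are uniform in $\lambda\ge\lambda_0$. Take as origin any point of $\Lambda$ at least $3R$ from the boundary, keeping the grids fixed.

*The exterior.* Choose $\ell$ with $\epsilon R/2\sqrt d<\ell\le\epsilon R/\sqrt d$. Let $U$ be the union of the $\ell$-cubes that meet $B(0,(1+\epsilon)R)$, and let $Y=X\cap(\Lambda\setminus U)$.

Assign to $a\in Y$ the grid cube containing it whose side is the largest power of two not exceeding $\max(\ell,\epsilon|a|/10d)$. The enlargements of the cubes larger than $\ell$ miss $U$. At each scale at most $C_\epsilon$ cubes can occur. By Proposition 8, for each fixed $E$ they are all good with probability at least $1/2$.

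In that case $Y$ has at most $Ct^d$ points within distance $t$ of the origin, for every $t\ge R$. Also (5.6) holds, with the absolute row sums of $T$ at most $1/2$. Hence

$$|G_Y(a,b)|\le2\max_{a'}|P(a',b)|\le2e^{\lambda|b|^{2/3}}.$$

For $|y|,|y'|\le R+2$, the exterior therefore contributes

$$\mathcal G(y,y')=\sum_{a,b\in Y}f(\lambda|y-a|)\,G_Y(a,b)\,f(\lambda|y'-b|),\qquad|\mathcal G(y,y')|\le e^{-\lambda[2(1+\epsilon)R-|y|-|y'|-o(R)]}. \tag{6.2}$$

By (A), the same bound holds for its first derivatives. Let $I_Y$ be the set of $E\in I$ at which $G_Y$ exists and these bounds hold. It depends only on $Y$, and $\mathbb E|I_Y|\ge|I|/2$.

*The interior.* Require $Z=X\cap U$ to consist of exactly five points, one within $1/100$ of each of

$$-Re_1,\quad-(R+1)e_1;\qquad Re_1,\quad\big(R+\tfrac{\sqrt3}2\big)e_1\pm\tfrac12e_2 .$$

This event is independent of $Y$ and has probability at least $c\,e^{-\omega_d(1+2\epsilon)^dR^d}$.

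Insert a point $x=se_1$ with $|s|\le10$, and write $f_a=f(\lambda|x-a|)$. Its self-energy is

$$\Sigma(s,E)=\sum_{a,b\in Y\cup Z}f_a\,G_{Y\cup Z}(a,b)\,f_b .$$

Every solution of $E+\Sigma(s,E)=0$ is an eigenvalue of the enlarged system.

Label the pair $1,2$ and the triangle $3,4,5$, with point $3$ near $Re_1$. In isolation and at $E=0$, they would contribute

$$\Sigma_{\rm pair}=\frac{2f_1f_2}{H_{12}},\qquad\Sigma_{\rm tri}=\frac{(w_3+w_4+w_5)^2-2(w_3^2+w_4^2+w_5^2)}{2H_{34}H_{45}H_{53}},$$

where $w_3=f_3H_{45}$, and cyclically. Increase $\lambda_0$ if necessary. By (A), $w_3$ dominates $w_4$ and $w_5$, so $\Sigma_{\rm tri}<0<\Sigma_{\rm pair}$. Both have size $f(\lambda R)^2e^{O(\lambda)}$. The pair dominates at $s=-10$ and the triangle at $s=10$.

For $E\in I_Y$, eliminate $Y$ using (6.2). The resulting matrix on $Z$ differs from the two isolated blocks by $O(e^{-\epsilon\lambda R})$, and their inverses have norm $e^{O(\lambda)}$. The couplings of $x$ to $Z$ have relative error $O(e^{-\epsilon\lambda R})$. Thus $G_{Y\cup Z}$ exists, and

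$$E+\Sigma=\Sigma_{\rm pair}+\Sigma_{\rm tri}+O\big(f(\lambda R)^2e^{-\epsilon\lambda R/2}\big),\qquad|\partial_s\Sigma|\le e^{-(2-\epsilon)\lambda R}. \tag{6.3}$$

So $E+\Sigma$ changes sign as $s$ crosses $[-10,10]$. Every $E\in I_Y$ is therefore an eigenvalue for some $s$.

*Counting.* Let $E_k(s),\psi_k(s)$ be analytic branches of eigenvalues and eigenvectors. When $E_k\in I_Y$, the Feynman–Hellmann formula gives $E_k'=-\psi_k(x)^2\,\partial_s\Sigma$. By (6.3),

$$\int_{-10}^{10}\sum_k1_I(E_k)\,\psi_k(x)^2\,ds\ge e^{(2-\epsilon)\lambda R}\int_{-10}^{10}\sum_k1_{I_Y}(E_k)\,|E_k'|\,ds\ge e^{(2-\epsilon)\lambda R}|I_Y| .$$

By the Mecke formula, $\mathbb E\operatorname{tr}1_I(H_\Lambda)$ is the integral over $x$ of the expected spectral weight in $I$ of a point inserted at $x$. Average over the choice of origin and let $L'\to\infty$. For closed $I$, and then for all intervals,

$$N_\lambda(I)\ge c\,|I|\exp\big[(2-\epsilon)\lambda R-\omega_d(1+2\epsilon)^dR^d\big].$$

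For large $R$ this gives (1.4), with $4\epsilon$ in place of $\epsilon$. The choice $r=(2^d\lambda/d\omega_d)^{1/(d-1)}$ gives (1.5). ∎

## VII. Magnetic Field

For $d=2$, the first magnetic model of Ref. 2 multiplies $H_{xy}$ by $e^{iB\,x\times y/2}$. We keep $B$ fixed in units of the density. Define $\chi_B(r)$ as we defined $\chi(r)$, but count a cycle of length $n$ and signed area $S$ with the sign

$$(-1)^{(n-1)/2}\operatorname{sgn}\cos(BS).$$

**Theorem 5.** *For $d=2$ and each fixed $B$, the limit $\chi_B(r)$ exists, and (1.3) holds for the magnetic model with $\chi_B$ in place of $\chi$.*

*Proof.* In the determinant, the two orientations of a cycle now combine into a factor $2\cos(BS)$. This is almost surely nonzero and does not depend on $\lambda$. So the optimal cover still dominates. In the proof of Lemma 3, the determinant of an odd cycle acquires the sign of $\cos(BS)$, and nothing else changes.

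Translating a block changes its matrix by a gauge transformation. The rank and Hilbert–Schmidt bounds in (3.2) are unaffected by phases. The proof of Theorem 1 therefore applies. ∎

In the dilute limit, the field leaves the distribution of $|E|$ unchanged on the logarithmic scale. It only moves eigenvalues from one side of the band to the other, according to the flux through the odd cycles of the optimal matching. We have proved Theorems 2 and 3 only at zero field.
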